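\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Act}{\mathbb U}
\newcommand{\Inp}{\mathbb A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\p}{\mathsf p}
\newcommand{\bk}{\mathbf k}
\newcommand{\tr}{^{\mathsf T}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Tr}{Tr}

\title{Controlled Diffusions under Decentralized Information:\\ Reproducible Feedback Laws and Grothendieck's Constant}
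\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which full-information feedback laws can be reproduced by a team whose members each observe one block of a controlled diffusion. Reproduction means convergence of the joint law of the state and the relaxed input. We assume a bounded drift, uncontrolled nondegenerate noise, and that the noise intensity of each observed block depends only on that block. A feedback law is reproducible if and only if, at almost every time, it is a limit of laws that the agents can generate without communication from their current local states, common randomness, and Gaussian vectors having the current noise correlation. With independent sensor noises, no nontrivial feedback from a hidden state is reproducible. With a nonconstant correlation $\rho(x)$, it can be, even if each agent sees only a Brownian motion. Two agents whose binary actions enter through their product can reproduce the feedback with mean $\theta\rho(x)$ exactly when $|\theta|\le 1/K_G$, where $K_G$ is the real Grothendieck constant. For finite action sets and Lipschitz noise coefficient and feedback, policies with common randomness and sampling step $h$ reach the target state law within relative entropy $O(\sqrt h)$. This order cannot be improved in general.
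\end{abstract}

\noindent\textbf{Key words.} Controlled diffusions, decentralized information, relaxed controls, non-interactive simulation, Grothendieck's constant.

\section{Introduction}

In this paper we ask which fully observed feedback laws can be carried out by agents who each observe only part of a controlled diffusion. Pradhan and Y\"uksel \cite{PY} treat full, partial and decentralized information with one set of tools: a Girsanov change of measure, the Young topology, and piecewise constant policies based on samples. They study each information structure on its own. But all of their structures produce laws of a state path and a relaxed control, so one can ask which full-information Markov policies are limits of decentralized ones. We call these \emph{reproducible}. One sequence of team policies matches a reproducible law for all bounded continuous costs at once.

A noisy sensor delivers finite information in finite time, so one expects that feedback from a hidden state is never reproducible. This is correct for the models of \cite{PY}, whose noise processes are independent. It fails when their correlation depends on the state. Suppose that two agents observe Brownian motions $Y^1,Y^2$ with $d\langle Y^1,Y^2\rangle_t=\rho(X_t)dt$. Each of them sees pure noise. Yet if each plays the sign of its latest increment, the product of their actions averages to $\frac2\pi\arcsin\rho(X_t)$. We show that mechanisms of this kind, together with the current local states and a common clock, account for every reproducible law.

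Work on diffusions with incomplete information has concentrated on existence, optimality conditions and approximation. See \cite{FP,LTT,DPY} for one controller and \cite{CA,PY} for teams. Jackson and Lacker \cite{JL} bound the gap between distributed and full-information values in large systems. In discrete time, Saldi and Y\"uksel \cite{SY} compare the strategic measures available under several kinds of shared randomness. We do not know of an earlier description of the feedback laws that a continuous-time team can reproduce.

Our answer is expressed through \emph{non-interactive simulation}, in which separated parties turn correlated samples into outputs with a prescribed joint law \cite{Wit,KA,DMN,GKR,HT}. That problem is static and its source is known. Here the source depends on a moving state that no agent knows. The agents may also remember their whole past and signal through the dynamics. Correlations hidden from each observer also appear in distributed estimation \cite{HS}, where communication is allowed.

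The relation between Gaussian correlation functions and $K_G$ is due to Raghavendra and Steurer \cite{RS} and Naor and Regev \cite{NR}; see \cite{Saha,HJM} for recent developments. The static facts in Section~\ref{s:corr} are forms of that relation. Our sampled policies use the Gaussian projection of Ghazi, Kamath and Raghavendra \cite{GKR}. The main new step is the converse, which reduces an arbitrary dynamic team policy to a static Gaussian rule.

\medskip
\noindent\textbf{Contributions and Main Results.} All results are under Assumptions (A1)--(A3) of Section~\ref{s:model}. These cover the four models of \cite{PY} and allow correlated noise.
\begin{itemize}
\item[(i)] Theorem~\ref{t:main} characterizes the reproducible Borel feedback laws, for any number of agents and compact action spaces. Deterministic sampled policies suffice to reproduce them.
\item[(ii)] With independent noises, only limits of mixtures of memoryless local rules are reproducible (Corollary~\ref{c:indep}). For two binary agents acting through their product, with nonconstant sensor correlation $\rho$, Theorem~\ref{t:KG} gives the threshold $1/K_G$. It does not depend on the plant or on the sensor functions.
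\item[(iii)] The same threshold governs the comparison of costs, in the worst case over models (Theorem~\ref{t:cost}). When the Bellman equation has a classical solution with bounded gradient, the team value equals the full-information value only if memoryless local policies already approach it (Theorem~\ref{t:free}).
\item[(iv)] For finite action sets and Lipschitz noise coefficient and feedback, Theorem~\ref{t:rate} gives the rate $\sqrt h$ in relative entropy, using common randomness. In an example, even a controller that pools all samples cannot improve this order.
\end{itemize}

\subsection*{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean or operator norm, and $\mathcal B_\ell$ is the centered open ball of radius $\ell$ in $\RR^d$.
\item $\p$ is the standard Gaussian measure on $\RR^d$.
\item $\cP(E)$ is the set of probability measures on $E$, $\mu(\varphi)=\int\varphi\,d\mu$, and $\alpha_\#\mu$ is the image of $\mu$ under $\alpha$.
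\item $D(\cdot\|\cdot)$ is relative entropy. Constants $C$ and $c_0>0$ may change from line to line.
\end{itemize}

\section{A Model for Full, Partial and Decentralized Information}\label{s:model}

\subsection{Dynamics and Policies}
The state $X=(X^0,X^1,\dots,X^N)\in\RR^d$ has blocks $X^i\in\RR^{d_i}$. The block $X^0$ is hidden and may be absent. Agent $i\ge1$ observes $X^i$ and chooses $U^i_t$ in a compact metric space $\Act^i$. The plant receives the input $A_t=\alpha(U_t)$, where $\alpha$ maps $\Act=\prod_i\Act^i$ continuously onto a compact metric space $\Inp$. One may take $\alpha$ to be the identity. The dynamics on $[0,T]$ are
\begin{equation}\label{e:sde}
dX_t=b(X_t,A_t)dt+\sigma(X_t)dW_t,
\end{equation}
with $W$ a $d$-dimensional Brownian motion and $X_0$ of arbitrary law. Put $a=\sigma\sigma\tr$. We assume the following throughout.
\begin{itemize}
\item[(A1)] \emph{Regularity:} $b$ is bounded and continuous, and $\sigma$ is bounded and locally Lipschitz.
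\item[(A2)] \emph{Nondegeneracy:} $a$ is uniformly positive definite.
\item[(A3)] \emph{Local noise intensity:} for $1\le i\le N$, the diagonal block $a^{ii}(x)$ depends only on $x^i$.
\end{itemize}
Assumption (A3) prevents an agent from reading other blocks off its own quadratic variation. The off-diagonal blocks may depend on the whole state. Define
\[
\sigma^i=(a^{ii})^{1/2},\qquad R^{ij}(x)=\sigma^i(x^i)^{-1}a^{ij}(x)\,\sigma^j(x^j)^{-1},\qquad 1\le i,j\le N.
\]
Let $\cR$ be the set of positive semidefinite matrices of this size with identity diagonal blocks. Their eigenvalues lie in $[0,N]$. The map $R:\RR^d\to\cR$ is continuous, and $R\ge\lambda I$ for some fixed $\lambda\in(0,1)$.

The local measurement model of \cite[Section 4.1]{PY} has the plant as $X^0$ and $X^i=Y^i$, where $dY^i=g^i(X^0)dt+dB^i$. The coupled model of \cite[Section 4.2]{PY} has no hidden block. Taking $N=1$ gives the partially and fully observed models. In all four, $R\equiv I$.

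Let $Q$ be a probability under which $X_0$, $W$ and a uniform variable $\xi\in[0,1]$ are independent and $dX=\sigma(X)dW$. The variable $\xi$ is common randomness. Put $\zeta=(X_0,\xi)$, and let $\cF_t$ be generated by $\zeta$ and $W_{[0,t]}$. A \emph{team policy} $\gamma$ consists of Borel maps
\[
U^i_t=\gamma^i(t,X^i_{\cdot\wedge t},\xi),\qquad 1\le i\le N.
\]
It is \emph{deterministic} if it does not use $\xi$. It is \emph{$h$-sampled} if on each $[jh,(j+1)h)$ the action $U^i$ is constant and is a function of $\xi,X^i_0,X^i_h,\dots,X^i_{jh}$.

Let $Z^\gamma$ be the stochastic exponential of $\int\sigma^{-1}b(X,A)\cdot dW$. The measure $P^\gamma=Z^\gamma_TQ$ gives the weak solution of \eqref{e:sde}. Both $\E_Q(Z^\gamma_T)^2$ and $\E_Q(Z^\gamma_T)^{-1}$ are bounded uniformly in $\gamma$. By Cauchy--Schwarz, every random variable $\Psi$ therefore satisfies
\begin{equation}\label{e:contig}
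\E^\gamma|\Psi|\le C(\E_Q\Psi^2)^{1/2},\qquad \E_Q|\Psi|\le C(\E^\gamma\Psi^2)^{1/2}.
\end{equation}

We use Krylov's estimate \cite[Section 2.2]{Kry} in the following form. Let $\hat X$ be an It\^o process in $\RR^d$ with bounded, uniformly nondegenerate diffusion matrix. Suppose its drift is bounded by $\ell$ until the exit time $\tau$ from $\mathcal B_\ell$. Then, for Borel $\psi\ge0$,
\begin{equation}\label{e:kry}
\E\int_0^{1\wedge\tau}\psi(t,\hat X_t)dt\le C_\ell\|\psi\|_{L^{d+1}([0,1]\times\mathcal B_\ell)},
\end{equation}
where $C_\ell$ depends only on $d$, $\ell$ and the bounds on the diffusion matrix. In particular, $Q(X_t\in dx)\,dt$ is absolutely continuous.

\subsection{Reproducible Feedback Laws}
A \emph{feedback law} is a Borel map $v:[0,T]\times\RR^d\to\cP(\Inp)$. Write $b(x,\mu)=\int b(x,e)\mu(de)$, and define $P^v$ as above with drift $b(X_t,v(t,X_t))$. Put
\[
m^\gamma=\delta_{A_t}(de)\,dt,\qquad m^v=v(t,X_t)(de)\,dt .
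\]
These belong to the compact space of measures on $[0,T]\times\Inp$ with Lebesgue time marginal, under the Young topology.

\begin{definition}
Team policies $\gamma_n$ \emph{reproduce} $v$ if the law of $(X,m^{\gamma_n})$ under $P^{\gamma_n}$ converges weakly to the law of $(X,m^v)$ under $P^v$. If such policies exist, $v$ is \emph{reproducible}.
\end{definition}

Fix a sequence $(\varphi_l)_{l\ge1}$ dense in the unit ball of $C(\Inp)$, and set $\|\mu\|=\sum_l2^{-l}|\mu(\varphi_l)|$. This identifies $\cP(\Inp)$ with a compact convex subset of $\ell^1$.

\begin{lemma}\label{l:crit}
The policies $\gamma_n$, with inputs $A^n$, reproduce $v$ if and only if
\begin{equation}\label{e:crit}
\E_Q\Big\|\int_I\big(\delta_{A^n_t}-v(t,X_t)\big)dt\Big\|\to0\quad\text{for every interval }I\subset[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(w,m)=\|m(I\times\cdot)-\int_Iv(t,w_t)dt\|$. Replacing $v$ by a mollification $v'$ makes $\Psi$ continuous and changes it by at most $\int_0^T\|v-v'\|(t,w_t)dt$. This error can be made small in $L^2(Q)$. The laws of $X$ under $P^{\gamma_n}$, and their weak limits, have densities bounded in $L^2(Q)$. Hence the expectation of $\Psi$ passes to the limit along any weakly convergent subsequence.

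The functional $\Psi$ vanishes under the target law. So reproduction gives $\E^{\gamma_n}\Psi\to0$, and \eqref{e:contig} gives \eqref{e:crit}.

Conversely, the laws of $(X,m^{\gamma_n})$ are tight. Since $b$ and $a$ are bounded and continuous, every limit point solves the martingale problem for $dX=b(X,m_t)dt+\sigma(X)dW$, as in \cite{KD}. By \eqref{e:crit} and \eqref{e:contig}, it has $\Psi=0$ for all $I$, that is, $m=m^v$. Uniqueness in law identifies the limit.
\end{proof}

\begin{remark}
The input has to be part of the definition. Brownian motion from $0$ with drift $\pm1$, chosen by a fair coin, has the law of $dX=\tanh(X)dt+dW$ \cite{RP}. So the state law alone can imitate feedback without any observation.

The input also has to be recorded jointly. Two agents playing the same fast square wave have $U^1U^2\equiv1$, while their individual Young measures tend to the uniform law. This effect is well known; see, for example, \cite{Kot}. It shows that the continuity assertions in \cite[Theorems 4.1(i), 4.2(i)]{PY} fail for products of individual relaxed controls. We use the models of \cite{PY}, but none of its theorems.
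\end{remark}

\section{Characterization of Reproducible Feedback Laws}

\subsection{Gaussian Rules}
A \emph{Gaussian rule} $f$ consists of Borel maps $f^i:\RR^{d_i}\times(\RR^{d_i})^{\mathbb N}\times[0,1]\to\Act^i$. For $S\in\cR$, let $G_l=(G^1_l,\dots,G^N_l)$, $l\ge1$, be independent $\mathcal N(0,S)$ vectors, independent of $\xi$. Write $G^i=(G^i_l)_l$ and
\[
\pi_f(x,S)=\mathrm{Law}\big(f^1(x^1,G^1,\xi),\dots,f^N(x^N,G^N,\xi)\big),\qquad \kappa_f=\alpha_\#\pi_f .
\]
Let $\cG$ be the closure of the set of kernels
\[
x\longmapsto\kappa_f(x,R(x))
\]
for the norm $\|\kappa\|_\p=\int\|\kappa(x)\|\,\p(dx)$. The set $\cG$ does not depend on $b$, $T$ or the initial law.

Fix products $\psi_l(u)=\prod_i\psi^i_l(u^i)$ of continuous functions bounded by $1$, with dense span in $C(\Act)$. Put $\|\pi\|'=\sum_l2^{-l}|\pi(\psi_l)|$. By compactness there is a concave modulus of continuity $\omega$ with
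\begin{equation}\label{e:mod}
\|\alpha_\#\pi-\alpha_\#\tilde\pi\|\le\omega(\|\pi-\tilde\pi\|'),\qquad\pi,\tilde\pi\in\cP(\Act).
\end{equation}
When $\Act$ is finite, $\omega$ can be taken linear.

We next measure how strongly a functional of a Brownian path depends on each instant. Let $F(\zeta,w)$ be bounded and Borel, and let $B',B''$ be standard Brownian motions with $\zeta,B',B''$ independent. Martingale representation in the filtration $\sigma(\zeta,B',B''_{[0,s]})$ gives
\[
F(\zeta,\sqrt{1-\lambda}\,B'+\sqrt\lambda\,B'')=\E[F\mid\zeta,B']+\sqrt\lambda\int_0^TH_s\cdot dB''_s .
\]
The \emph{influence} of $F$ is $\iota_F(s)=\E|H_s|^2$. By It\^o's isometry,
\begin{equation}\label{e:mass}
\int_0^T\iota_F(s)ds\le\lambda^{-1}\E F^2 .
\end{equation}
The following lemma says that a change of correlation matters only at times that influence two agents at once.

\begin{lemma}\label{l:comp}
On any filtered space on which $\zeta$ is known at time $0$, let $B=(B^1,\dots,B^N)$ be a continuous martingale with $B_0=0$ and $d\langle B\rangle_t=r_tdt$, $r_t\in\cR$. Let $S\in\cR$ with $S\ge\lambda I$. Suppose that $|r_t-S|\le\varepsilon(t)$ on $(t_0,T]$ for a bounded deterministic function $\varepsilon$. Let $\tilde B$ agree with $B$ up to $t_0$ and continue as an independent Brownian motion with covariance $S$. Then, for Borel $F^i$ with $|F^i|\le1$,
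\[
\Big|\E\prod_iF^i(\zeta,B^i)-\E\prod_iF^i(\zeta,\tilde B^i)\Big|\le\sum_{i<j}\int_{t_0}^T\varepsilon(s)\sqrt{\iota_{F^i}(s)\,\iota_{F^j}(s)}\,ds .
\]
\end{lemma}

The proof is in the Appendix. Apply the lemma with $t_0=0$ and $r\equiv S'$, taking the $G_l$ to be the integrals of an orthonormal basis of $L^2[0,T]$ against $dB$. With \eqref{e:mod} and \eqref{e:mass}, this gives, for every rule $f$ and every $x$,
\begin{equation}\label{e:lip}
\|\kappa_f(x,S')-\kappa_f(x,S)\|\le\omega\big(N^2\lambda^{-1}|S'-S|\big),\qquad S,S'\in\cR,\ S\ge\lambda I .
\end{equation}

A second lemma will let us keep the influences of different agents apart.

\begin{lemma}\label{l:ramsey}
For $L,\eta>0$ there is $n_0=n_0(N,L,\eta)$ with the following property. Given times $\tau_1<\dots<\tau_{n_0}$ and measures $\mu_1,\dots,\mu_{n_0}$ on $[0,T]$ of mass at most $L$, there are indices $k_0<\dots<k_{2N}$ such that
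\[
\mu_{k_p}\big((\tau_{k_q},\tau_{k_{q+1}}]\big)\le\eta\qquad\text{for }0\le q<2N,\ p\notin\{q,q+1\}.
\]
\end{lemma}

\begin{proof}
Color each triple $k<k'<k''$ according to which of the inequalities
\[
\mu_k((\tau_{k'},\tau_{k''}])>\eta,\qquad\mu_{k''}((\tau_k,\tau_{k'}])>\eta
\]
hold. For large $n_0$, Ramsey's theorem gives a set of more than $\max(2N,L/\eta+2)$ indices whose triples all have the same color. If the first inequality held on this set, the measure with the smallest index would have mass greater than $L$. The largest index excludes the second inequality in the same way. Any $2N+1$ indices of the set will do.
\end{proof}

\subsection{A Sampled Policy Built from Gaussian Rules}\label{s:policy}
Fix $h>0$, an integer $n\ge d$, and rules $f_1,f_2,\dots$. Put $\bar h=nh$ and $t_k=k\bar h$. Use $\xi$ to generate independent standard Gaussian vectors $\Gamma_{k,l}\in\RR^n$ and uniform variables $\xi_k$.

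On $[0,\bar h)$ the agents play fixed actions. For $k\ge1$, let $\Delta^i_k$ be the $n\times d_i$ matrix whose rows are the sampled increments of $X^i$ in $[t_{k-1},t_k]$. Agent $i$ forms
\[
O^i_k=\Delta^i_k\big((\Delta^i_k)\tr\Delta^i_k\big)^{-1/2},
\]
using a fixed matrix with orthonormal columns if the inverse does not exist. On $[t_k,t_{k+1})$ it plays
\begin{equation}\label{e:policy}
U^i_t=f^i_k\Big(X^i_{t_k},\big((O^i_k)\tr\Gamma_{k,l}\big)_{l\ge1},\xi_k\Big).
\end{equation}
This is an $h$-sampled policy. For $d_i=1$ the projection is the one in \cite[(1)]{GKR}.

Under $Q$ and given $X$, the projected vectors are Gaussian with covariance $\hat R_k\in\cR$, where $\hat R^{ij}_k=(O^i_k)\tr O^j_k$. So the inputs on different intervals $[t_k,t_{k+1})$ are conditionally independent, with laws $\hat\kappa_t=\kappa_{f_k}(X_{t_k},\hat R_k)$. Put $\hat\kappa_t=\delta_{A_t}$ for $t<\bar h$. Computing conditional variances gives, for every interval $I$,
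\begin{equation}\label{e:lln}
\E_Q\Big\|\int_I(\delta_{A_t}-\hat\kappa_t)dt\Big\|^2\le T\bar h .
\end{equation}

Let $\hat a_k$ be $\bar h^{-1}$ times the sum of the outer products of the $n$ increments of $X$ in $[t_{k-1},t_k]$. Then $\bar h\hat a_k-\int_{t_{k-1}}^{t_k}a(X_s)ds$ is a sum of $n$ martingale differences, each of $L^4$ norm at most $Ch$. By Burkholder's inequality its $L^4$ norm is at most $C\sqrt n\,h$. The matrix $\hat R_k$ comes from $\hat a_k$ by the normalization that takes $a$ to $R$. This normalization is Lipschitz on a uniform neighborhood of the range of $a$, and $\cR$ is bounded. Hence
\begin{equation}\label{e:Rhat}
\|\hat R_k-R(X_{t_k})\|_{L^4(Q)}\le Cn^{-1/2}+C\sup_{|t-s|\le\bar h}\|a(X_t)-a(X_s)\|_{L^4(Q)} .
\end{equation}

\subsection{The Characterization}

\begin{theorem}\label{t:main}
Under (A1)--(A3), the following are equivalent for a Borel feedback law $v$.
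\begin{itemize}
\item[(i)] $v$ is reproducible.
\item[(ii)] $v(t,\cdot)\in\cG$ for almost every $t\in[0,T]$.
\item[(iii)] $v$ is reproduced by a sequence of deterministic sampled policies.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\medskip\noindent\emph{(ii) implies (iii).} We first show that the continuous kernels of the form $\kappa_f(\cdot,R(\cdot))$ are dense in $\cG$. Modify a rule $f$ by adding to each $x^i$ a small Gaussian vector generated from $\xi$. This mollifies $\kappa_f(\cdot,S)$ for each $S$, and by \eqref{e:lip} the result is jointly continuous in $x$ and $S\ge\lambda I$. As the variance tends to zero, the mollifications converge for almost every $x$ and all $S$ in a countable dense subset of $\{S\in\cR:S\ge\lambda I\}$. By \eqref{e:lip}, they also converge at $S=R(x)$.

Fix $\eta>0$. Since $Q(X_t\in dx)dt$ is absolutely continuous, there is a step function $t\mapsto v'(t,\cdot)$, whose values are such continuous kernels, with
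\[
\E_Q\int_0^T\|v-v'\|(t,X_t)dt\le\eta .
\]
Use \eqref{e:policy}, with $f_k$ the rule of $v'(t_k,\cdot)$, and let $n\to\infty$ and $\bar h\to0$. By \eqref{e:lip}, \eqref{e:Rhat} and continuity of paths, $\E_Q\int_0^T\|\hat\kappa_t-v'(t,X_t)\|dt\to0$. With \eqref{e:lln}, we get a sampled policy for which the expectation in \eqref{e:crit} is at most $2\eta$ for every $I$.

Enumerate the intervals with rational endpoints, and sum these expectations with weights $2^{-j}$. Since $\xi$ and $X$ are independent under $Q$, some fixed value of $\xi$ keeps the sum at most $2\eta$. Letting $\eta\to0$ gives deterministic sampled policies that satisfy \eqref{e:crit}.

\medskip\noindent\emph{(i) implies (ii).} The convergence \eqref{e:crit} persists under every measure absolutely continuous with respect to $Q$. We use this to push the state to a prescribed point $x$ and hold it there, so that the correlation is close to $R(x)$. The difficulty is the transit, during which the correlation takes other values and each agent sees its own block move. We move the blocks at different times, chosen so that no part of the transit has much influence on two agents.

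Let $\gamma_n$ reproduce $v$. Fix a closed interval $I\subset(0,T]$ of positive length, and put $v_I(x)=|I|^{-1}\int_Iv(t,x)dt$. It suffices to show that $v_I\in\cG$. Indeed, $\cG$ is closed, and Lebesgue's differentiation theorem applies to $t\mapsto v(t,\cdot)\in L^1(\p;\ell^1)$.

Fix $\eta\in(0,1)$ and $L=N/\lambda$. Take $n_0$ from Lemma~\ref{l:ramsey}, and times $0<\tau_1<\dots<\tau_{n_0}<\min I$.

\smallskip\noindent\textbf{Step 1: Steering the state.} For indices $\bk=(k_0<\dots<k_{2N})$, put $\vartheta_q=\tau_{k_q}$. Give block $0$ the starting time $s_0=\vartheta_0$, and block $i\ge1$ the starting time $s_i=\vartheta_{2i-1}$. For $x\in\RR^d$ and $\Lambda\ge1$, let $P^{x,\bk}$ be the Girsanov transform of $Q$ under which
\begin{equation}\label{e:steer}
dX^i_t=-\Lambda(X^i_t-x^i)\mathbf 1_{t>s_i}\,dt+dM^i_t,\qquad0\le i\le N,
\end{equation}
where $M$ is a continuous martingale with $M_0=0$ and $d\langle M\rangle=a(X)dt$. The transform exists because the added drift grows linearly and $\sigma,\sigma^{-1}$ are bounded. We have $P^{x,\bk}\ll Q$, and the two measures agree on $\cF_{\vartheta_0}$.

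For $t\ge s_i$,
\[
X^i_t-x^i=e^{-\Lambda(t-s_i)}(X^i_0+M^i_{s_i}-x^i)+\int_{s_i}^te^{-\Lambda(t-s)}dM^i_s .
\]
The last integral has second moment at most $C/\Lambda$. By integration by parts, it is also at most $C\Lambda^{-1/3}$ times the $\frac13$-H\"older norm of $M$, whose mean is bounded uniformly in $\Lambda$. So for each $x$,
\begin{equation}\label{e:hold}
\sup_{t\ge\vartheta_{2N}}|X_t-x|\to0\quad\text{in probability as }\Lambda\to\infty,
\end{equation}
and the variables $\sqrt\Lambda(X_t-x)$, for $t\in I$ and $\Lambda\ge1$, are tight.

We claim that, as $\Lambda\to\infty$ through multiples of $1/|I|$,
\begin{equation}\label{e:vconv}
\int\p(dx)\,\E^{x,\bk}\frac1{|I|}\int_I\|v(t,X_t)-v(t,x)\|dt\to0 .
\end{equation}
For continuous $v$ this follows from \eqref{e:hold}. In general, let $v'$ be a mollification of $v$ and put $\psi=\|v-v'\|\le2$. Cut $I$ into intervals $[s,s+1/\Lambda]$. On each of them, the process $\hat X_r=\sqrt\Lambda(X_{s+r/\Lambda}-x)$, $0\le r\le1$, has drift $-\hat X_r$ and diffusion matrix $\sigma(X)$. Its supremum is tight, uniformly in $s$ and $\Lambda$. Apply \eqref{e:kry} on each interval, average over the intervals and over $|x|\le\ell$, and use Jensen's inequality. This gives
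\[
\int\p(dx)\,\E^{x,\bk}\frac1{|I|}\int_I\psi(t,X_t)dt\le C_{\ell,I}\|\psi\|_{L^{d+1}(I\times\mathcal B_{2\ell})}+\epsilon_\ell .
\]
Here $\epsilon_\ell$ accounts for $|x|>\ell$ and for exits of $\hat X$ from $\mathcal B_\ell$. It tends to zero as $\ell\to\infty$, uniformly in $\Lambda$ and $v'$. The same bound holds with $x$ in place of $X_t$. Taking $\ell$ large, and then $v'$ close to $v$, proves \eqref{e:vconv}.

There are finitely many $\bk$. Fix $\Lambda$ so that, for all of them, the left side of \eqref{e:vconv} is at most $\eta$ and
\begin{equation}\label{e:exit}
\int\p(dx)\,P^{x,\bk}\Big(\sup_{t\ge\vartheta_{2N}}|R(X_t)-R(x)|\ge\eta\Big)\le\eta .
\end{equation}
By absolute continuity and dominated convergence, \eqref{e:crit} also holds with $\int\p(dx)\E^{x,\bk}$ in place of $\E_Q$. We can therefore fix one policy $\gamma=\gamma_n$ such that, for all $\bk$,
\begin{equation}\label{e:pik}
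\|\alpha_\#\pi^\bk-v_I\|_\p\le2\eta,\qquad\text{where }\pi^\bk(x)=\E^{x,\bk}\frac1{|I|}\int_I\delta_{U_t}dt .
\end{equation}

\smallskip\noindent\textbf{Step 2: Choosing the starting times.} For $i\ge1$, put $B^i=\int\sigma^i(X^i)^{-1}dM^i$, so that $d\langle B\rangle=R(X)dt$. By (A3), the block $X^i$ solves the closed equation
\[
dX^i_t=-\Lambda(X^i_t-x^i)\mathbf 1_{t>\tau_k}dt+\sigma^i(X^i_t)dB^i_t,\qquad k=k_{2i-1}.
\]
Its strong solution is a Borel function $\Xi^i_k(x^i,X^i_0,B^i)$. This function does not depend on the targets or starting times of the other blocks. For $1\le k\le n_0$, define
\[
F^{i,k}_{l,t,x}(\zeta,w)=\psi^i_l\Big(\gamma^i\big(t,\Xi^i_k(x^i,X^i_0,w)_{\cdot\wedge t},\xi\big)\Big).
\]
Let $\Av$ denote averaging over $l$ with weights $2^{-l}$, over $t$ uniformly in $I$, and over $x$ with law $\p$. By \eqref{e:mass}, the measures
\[
\mu_k(ds)=\sum_{i=1}^N\Av\,\iota_{F^{i,k}_{l,t,x}}(s)\,ds
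\]
have mass at most $L$. Choose $\bk$ by Lemma~\ref{l:ramsey}, and write $F^i=F^{i,k_{2i-1}}_{l,t,x}$. Under $P^{x,\bk}$ we have $\psi^i_l(U^i_t)=F^i(\zeta,B^i)$.

If $i\ne j$, at least one of the odd numbers $2i-1$ and $2j-1$ lies outside $\{q,q+1\}$. By Cauchy--Schwarz,
\begin{equation}\label{e:overlap}
\Av\int_{\vartheta_q}^{\vartheta_{q+1}}\sqrt{\iota_{F^i}\,\iota_{F^j}}\,ds\le\sqrt{\eta L},\qquad0\le q<2N .
\end{equation}

\smallskip\noindent\textbf{Step 3: Freezing the correlation.} Let $B^\circ$ follow $B$ until the first time $t\ge\vartheta_{2N}$ at which $|R(X_t)-R(x)|\ge\eta$. After that time, let it continue as an independent Brownian motion with covariance $R(x)$. The $\p$-average of the probability that $B^\circ\ne B$ is at most $\eta$, by \eqref{e:exit}.

Apply Lemma~\ref{l:comp} to $B^\circ$, with $S=R(x)$ and $t_0=\vartheta_0$. We may take $\varepsilon=N$ on $(\vartheta_0,\vartheta_{2N}]$ and $\varepsilon=\eta$ afterwards. Let $\tilde\pi(x)$ be defined like $\pi^\bk(x)$, but with each agent's action computed from $\tilde B^i$ instead of $B^i$. Then \eqref{e:overlap} and \eqref{e:mass} give
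\begin{equation}\label{e:final}
\int\|\pi^\bk(x)-\tilde\pi(x)\|'\,\p(dx)\le2\eta+N^2\big(2N^2\sqrt{\eta L}+\eta L\big)\le C\sqrt\eta,
\end{equation}
where $C$ depends only on $N$ and $\lambda$.

Finally, $\tilde\pi(x)=\pi_f(x,R(x))$ for a single Gaussian rule $f$. Its common randomness generates a uniform $t\in I$ and a copy of $(\zeta,B_{[0,\vartheta_0]})$. The law of the latter is its law under $Q$, which does not depend on $x$. Agent $i$ builds the rest of $\tilde B^i$ from $G^i$ by L\'evy's series. It then applies $\Xi^i_{k_{2i-1}}(x^i,\cdot,\cdot)$ and $\gamma^i$.

By \eqref{e:pik}, \eqref{e:final} and \eqref{e:mod}, the distance from $v_I$ to $\cG$ is at most $2\eta+\omega(C\sqrt\eta)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Independent and Correlated Noise}

\subsection{Independent Noise}

\begin{corollary}\label{c:indep}
Under (A1)--(A3), let $R$ be constant, as in the models of \cite{PY}.
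\begin{itemize}
\item[(i)] $\cG$ is the closure of the kernels $x\mapsto\mathrm{Law}\,\alpha\big(f^1(x^1,\xi),\dots,f^N(x^N,\xi)\big)$.
\item[(ii)] A law $v(t,x^0)$ is reproducible if and only if, for almost every $t$, it is almost everywhere constant in $x^0$.
\end{itemize}
\end{corollary}

\begin{proof}
The law of $G$ does not depend on $x$, so $G$ can be generated from $\xi$. This proves (i). Every element of $\cG$ is then almost everywhere a function of $(x^1,\dots,x^N)$. Every constant kernel belongs to $\cG$, since $\alpha$ is onto. Now (ii) follows from Theorem~\ref{t:main}.
\end{proof}

Thus, in the coupled model of \cite{PY}, signalling through the drift does not enlarge the reproducible class. In the local measurement model, only open-loop laws of the plant state are reproducible, whatever the sensors $g^i$.

\subsection{State-Dependent Correlation}\label{s:corr}
Take $N=2$, $\Act^1=\Act^2=\Inp=\{-1,1\}$ and $\alpha(u)=u^1u^2$. Consider the local measurement model
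\begin{equation}\label{e:two}
\begin{aligned}
dX^0_t&=b^0(X^0_t,U^1_tU^2_t)dt+\sigma^0(X^0_t)dW^0_t,\\
dY^1_t&=g^1(X^0_t)dt+dW^1_t,\\
dY^2_t&=g^2(X^0_t)dt+\rho(X^0_t)dW^1_t+\sqrt{1-\rho(X^0_t)^2}\,dW^2_t .
\end{aligned}
\end{equation}
Here $b^0,\sigma^0$ satisfy (A1)--(A2), the $g^i$ are bounded and continuous, and $\rho$ is locally Lipschitz with $\sup|\rho|<1$. Then $X=(X^0,Y^1,Y^2)$ satisfies (A1)--(A3). If $g^1=g^2=0$, each $Y^i$ is a Brownian motion under every policy.

We describe a time-independent feedback from $X^0$ by its mean $\bar v(x^0)\in[-1,1]$. Let $\cK$ be the closure, for locally uniform convergence on $(-1,1)$, of the functions
\begin{equation}\label{e:Phi}
\Phi(r)=\E\big[f^1(G^1,\xi)f^2(G^2,\xi)\big].
\end{equation}
Here $f^1,f^2$ take values in $\{-1,1\}$, and $(G^1_l,G^2_l)$ are independent standard Gaussian pairs with correlation $r$.

We use Grothendieck's inequality in its dual form; see \cite[Section 3]{Pis} and \cite[(3), (4)]{NR}. The constant $K_G$ is the least $K>0$ such that, for all finite families of unit vectors $(z_p)$ and $(z'_q)$ in a Euclidean space, there are random signs with
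\begin{equation}\label{e:groth}
\E[\epsilon_p\epsilon'_q]=\langle z_p,z'_q\rangle/K\qquad\text{for all }p,q .
\end{equation}
It is known that $1.67<K_G<1.79$.

\begin{theorem}\label{t:KG}
In the model \eqref{e:two}, the following hold.
\begin{itemize}
\item[(i)] $\bar v$ is reproducible if and only if $\bar v=\Phi\circ\rho$ almost everywhere for some $\Phi\in\cK$.
\item[(ii)] Every $\Phi\in\cK$ is a power series $\sum_jc_jr^j$ with $\sum_j|c_j|\le1$. Every real power series with $\sum_j|c_j|\le1/K_G$ belongs to $\cK$.
\item[(iii)] If $\rho$ is not constant and $|\theta|\le1$, then $\bar v=\theta\rho$ is reproducible if and only if $|\theta|\le1/K_G$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (ii). Let $f^i_j$ be the component of $f^i(\cdot,\xi)$ of Hermite degree $j$. By Mehler's formula, \eqref{e:Phi} equals $\sum_jr^j\,\E\langle f^1_j,f^2_j\rangle$. By Cauchy--Schwarz, the absolute values of the coefficients sum to at most $1$. Montel's theorem shows that $\cK$ is compact and that its elements obey the same bound. The set $\cK$ is also convex and symmetric.

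It remains to show that $r^j/K_G\in\cK$ for each $j\ge0$. Let agent $i$ normalize $(G^i_1,\dots,G^i_n)$ to a unit vector $e^i$, and round $(e^i)^{\otimes j}$ to a finite $\eta$-net of the unit sphere. It outputs the sign that \eqref{e:groth} attaches to this point of the net, the signs being generated from $\xi$. The resulting function is within $2\eta$ of $\E\langle e^1,e^2\rangle^j/K_G$. This tends to $r^j/K_G$ as $n\to\infty$, by the law of large numbers.

(i) If $\bar v=\Phi\circ\rho$ with $\Phi\in\cK$, the corresponding kernel lies in $\cG$, and Theorem~\ref{t:main} applies. Conversely, let $\bar v$ be reproducible. Theorem~\ref{t:main} gives Gaussian rules whose mean inputs converge to $\bar v(x^0)$ for almost every $(x^0,y^1,y^2)$. Fix $(y^1,y^2)$ such that this holds for almost every $x^0$. The mean inputs then have the form $\Phi_n(\rho(x^0))$ with $\Phi_n\in\cK$. Compactness of $\cK$ gives the claim.

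(iii) Sufficiency follows from (i) and (ii). If $\theta\rho$ is reproducible, some $\Phi\in\cK$ equals $\theta r$ on the range of $\rho$, which is a nontrivial interval. By analyticity, $\Phi(r)=\theta r$ on $(-1,1)$. Let $\Phi_n\to\Phi$ be of the form \eqref{e:Phi}, with functions $f^1_n,f^2_n$.

Given unit vectors $z_p,z'_q$ and $s\in(0,1)$, take independent standard Gaussian vectors $\Gamma_l$ and scalars $\Gamma'_l$. Put
\[
\epsilon_p=f^1_n\big((\langle\Gamma_l,z_p\rangle)_l,\xi\big),\qquad
\epsilon'_q=f^2_n\big((s\langle\Gamma_l,z'_q\rangle+\sqrt{1-s^2}\,\Gamma'_l)_l,\xi\big).
\]
Then $\E[\epsilon_p\epsilon'_q]=\Phi_n(s\langle z_p,z'_q\rangle)$. The matrices $(\E[\epsilon_p\epsilon'_q])$ of random signs form a symmetric polytope. Letting $n\to\infty$ and $s\to1$ shows that it contains $(|\theta|\langle z_p,z'_q\rangle)$. Hence $|\theta|\le1/K_G$.
\end{proof}

Both constants in (ii) are sharp. The function $\frac2\pi\arcsin r$ attains the first, and (iii) shows that the second cannot be increased.

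\section{Consequences for Optimal Control}
For bounded continuous $c$ and $c_T$, consider the criterion of \cite{PY},
\[
\cJ(\gamma)=\E^\gamma\Big[\int_0^Tc(X_t,A_t)dt+c_T(X_T)\Big].
\]
Define $\cJ(v)$ in the same way, using $P^v$ and $m^v$.

\begin{theorem}\label{t:cost}
Let $0<\theta\le1$, and let $v_\theta$ be the feedback with mean $\theta\rho$.
\begin{itemize}
\item[(i)] If $\theta\le1/K_G$, then $\inf_\gamma\cJ(\gamma)\le\cJ(v_\theta)$ for every model \eqref{e:two} and all $c,c_T$. The infimum may be restricted to deterministic sampled policies.
\item[(ii)] If $\theta>1/K_G$, then $\inf_\gamma\cJ(\gamma)>\cJ(v_\theta)$ for some model \eqref{e:two} with a random initial state and some $c,c_T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The cost is a bounded continuous functional of $(X,m)$. Apply Theorem~\ref{t:KG}(i)--(ii) and Theorem~\ref{t:main}.

(ii) The restrictions of the elements of $\cK$ to $[-\frac12,\frac12]$ form a compact convex subset of $L^2$. By the proof of Theorem~\ref{t:KG}(iii), it does not contain $\theta r$. So there is a continuous $w$ with
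\[
\sup_{\Phi\in\cK}\int_{-1/2}^{1/2}w(r)\Phi(r)dr<\theta\int_{-1/2}^{1/2}w(r)\,r\,dr .
\]
Take $X^0_t=X^0_0+\epsilon W^0_t$, with $X^0_0$ uniform on $[-\frac12,\frac12]$. Let $g^i=0$ and $Y^i_0=0$, and let $\rho$ be the projection of $\RR$ onto $[-\frac12,\frac12]$. Set $c(x,e)=-e\,w(\rho(x^0))$ and $c_T=0$.

Condition on the path $X^0$, and apply Lemma~\ref{l:comp} with $\lambda=\frac12$ and $t_0=0$, freezing the correlation at $X^0_0$. For every policy and every $t$, this gives $\Phi_t\in\cK$ with
\[
\big|\E[A_t\mid X^0]-\Phi_t(X^0_0)\big|\le2\epsilon\sup_{s\le T}|W^0_s| .
\]
As $\epsilon\to0$, it follows that $\cJ(\gamma)\ge-T\sup_\cK\int w\Phi\,dr-o(1)$ uniformly in $\gamma$. On the other hand, $\cJ(v_\theta)\to-T\theta\int w(r)r\,dr$. A small $\epsilon$ gives the example.
\end{proof}

Correlation thus enlarges the reproducible class. The next result shows that neither correlation, memory nor signalling can close a gap between the local and the full-information optimum.

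\begin{theorem}\label{t:free}
Under (A1)--(A3), suppose that the equation
\[
\partial_tV+\tfrac12\Tr(a\nabla^2V)+\min_{e\in\Inp}\{b(x,e)\cdot\nabla V+c(x,e)\}=0,\qquad V(T,\cdot)=c_T,
\]
has a bounded solution in $C^{1,2}([0,T)\times\RR^d)\cap C([0,T]\times\RR^d)$ with bounded gradient. Let $\cJ^*=\E V(0,X_0)$ be the full-information value. Then $\inf_\gamma\cJ(\gamma)=\cJ^*$ if and only if the infimum over policies of the form $U^i_t=u^i(t,X^i_t)$ equals $\cJ^*$.
\end{theorem}

\begin{proof}
Let $\Theta(t,x,e)\ge0$ be the expression in braces minus its minimum over $e$. It is bounded and continuous. It\^o's formula gives $\cJ(\gamma)-\cJ^*=\E^\gamma\int_0^T\Theta(t,X_t,A_t)dt$. By \eqref{e:contig}, $\cJ(\gamma_n)\to\cJ^*$ if and only if
\begin{equation}\label{e:gap}
\E_Q\int_0^T\Theta(t,X_t,A^n_t)dt\to0 .
\end{equation}

Suppose that \eqref{e:gap} holds. Along a subsequence, $\E_Q[\Theta(t,X_t,A^n_t)\mid\zeta=z]\to0$ for almost every $(t,z)$. Fix such a pair with $0<t<T$, and condition on $\zeta=z$. Along a further subsequence, $(X_t,U^n_t)$ converges in law to some $\Pi$. Then $\Theta(t,x,\alpha(u))=0$ on the support of $\Pi$.

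Let $\Sigma^i$ be the support of the $(x^i,u^i)$-marginal of $\Pi$. It projects onto $\RR^{d_i}$, since $X^i_t$ has full support and $\Act^i$ is compact. We claim that $\Pi$ has support $\RR^{d_0}\times\prod_{i\ge1}\Sigma^i$.

Take a point of this product. Let $\phi^0(x^0)$ and $\phi^i(x^i,u^i)$ be continuous, $[0,1]$-valued, and equal to $1$ near its coordinates. Let $P_\Lambda\ll Q$ steer only the hidden block towards this point, as in \eqref{e:steer}, from time $0$. By (A3), each $X^i$ with $i\ge1$ keeps its law and is a functional of its own Brownian motion $B^i$.

For $\epsilon>0$, represent $\epsilon+\phi^i(X^i_t,U^{n,i}_t)$ as the terminal value of a martingale $dL^i=L^iH^i\cdot dB^i$. The bounded process $\prod_i(L^i)^{1/\lambda}$ has drift
\[
\frac1{2\lambda^2}\prod_i(L^i)^{1/\lambda}\,\big(H\tr R(X)H-\lambda|H|^2\big)\ge0 .
\]
Letting $\epsilon\to0$, we obtain
\[
\E_\Lambda\prod_{i\ge1}\phi^i\ge\E_\Lambda\prod_{i\ge1}(\phi^i)^{1/\lambda}\ge\prod_{i\ge1}(\E_Q\phi^i)^{1/\lambda}.
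\]
(This is the reverse H\"older inequality of \cite{CDP} for adapted correlations, proved by Neveu's method \cite{Nev}.)

As $n\to\infty$, the right side tends to some $c_0>0$ that does not depend on $\Lambda$. Choose $\Lambda$ with $P_\Lambda(\phi^0(X^0_t)<1)\le c_0/2$. Then $\prod_{i\ge0}\phi^i$ does not tend to zero in $P_\Lambda$-probability, and hence not in $Q$-probability. So $\Pi(\prod_{i\ge0}\phi^i)>0$, which proves the claim.

Choose Borel maps $u^i_t$ with graphs in $\Sigma^i$. By the claim, $\Theta(t,x,\alpha(u^1_t(x^1),\dots,u^N_t(x^N)))=0$ for all $x$. Such maps exist for almost every $t$. Partition $[0,T]$, and on each cell use the maps of one such time in that cell. As the mesh tends to zero, continuity of $\Theta$ and dominated convergence give \eqref{e:gap} for these memoryless policies. The converse implication is immediate.
\end{proof}

\section{Rate of Reproduction via Sampling}
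Write $P^\gamma_X$ and $P^v_X$ for the laws of the whole path $X$, including its observed blocks.

\begin{theorem}\label{t:rate}
\leavevmode
\begin{itemize}
\item[(i)] Under (A1)--(A3), let $\Act$ be finite and $\sigma$ globally Lipschitz. Let $v$ be reproducible, with $\|v(t,x)-v(s,y)\|\le C(|t-s|^{1/2}+|x-y|)$. For all small $h$ there is an $h$-sampled policy $\gamma$, using common randomness, such that
\[
D(P^\gamma_X\|P^v_X)\le C\sqrt h,\qquad\sup_I\E^\gamma\Big\|\int_I(\delta_{A_t}-v(t,X_t))dt\Big\|\le Ch^{1/4}.
\]
\item[(ii)] There are a model and a law $v$ satisfying these hypotheses such that $D(P^\gamma_X\|P^v_X)\ge c_0\sqrt h$ for all small $h$ and all $h$-sampled policies. This remains true if the agents pool their samples.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{t:main} and continuity, $v(t,\cdot)\in\cG$ for every $t$. For $k\ge1$ the variable $X_{t_k}$ has a density, since $a$ is Lipschitz and uniformly elliptic. So we can choose $f_k$ such that $\kappa_{f_k}(X_{t_k},R(X_{t_k}))$ is within $h$ of $v(t_k,X_{t_k})$ in $L^4(Q)$.

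Use \eqref{e:policy} with $n=\lceil h^{-1/2}\rceil$, so that $\bar h\le2\sqrt h$. This is the window familiar from spot volatility estimation \cite{FN}. The modulus $\omega$ is linear, so \eqref{e:lip} and \eqref{e:Rhat} give, for $t\ge\bar h$,
\begin{equation}\label{e:L4}
\big(\E_Q\|\hat\kappa_t-v(t,X_t)\|^4\big)^{1/4}\le C(n^{-1/2}+\bar h^{1/2})\le Ch^{1/4}.
\end{equation}
Together with \eqref{e:lln} and \eqref{e:contig}, this proves the second estimate.

Let $\check\kappa_t$ be the conditional law of $A_t$ given $X_{[0,t]}$ under $P^\gamma$. In its own filtration, $X$ has drift $b(X_t,\check\kappa_t)$. Since $\Inp$ is finite, Girsanov's theorem gives
\[
D(P^\gamma_X\|P^v_X)\le C\,\E^\gamma\int_0^T\|\check\kappa_t-v(t,X_t)\|^2dt .
\]
Let $t\in[t_k,t_{k+1})$. The density $Z^\gamma_{t_k}$ does not involve $(\Gamma_{k,l})_l$ or $\xi_k$. So, under $P^\gamma$, the law of $A_t$ given $X_{[0,t_k]}$ is $\hat\kappa_t$.

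Given $X_{[0,t_k]}$ and $A_t$, the path $X_{[t_k,t]}$ is a diffusion with constant input. Its relative entropy with respect to the driftless diffusion is at most $C\bar h$. This bounds the conditional mutual information between $A_t$ and $X_{[t_k,t]}$ given $X_{[0,t_k]}$. By Pinsker's inequality, $\E^\gamma\|\check\kappa_t-\hat\kappa_t\|^2\le C\bar h$. The first estimate now follows from \eqref{e:L4} and \eqref{e:contig}, the interval $[0,\bar h)$ contributing at most $C\bar h$.

(ii) In \eqref{e:two}, take $X_0=0$, $g^i=0$ and $X^0=(V,\tilde V)$. Here $V$ is an uncontrolled Brownian motion and $d\tilde V=A\,dt+d\tilde W$, with $\tilde W$ independent of $V$. Let $\rho=\frac12\tanh V$, and let $v$ have mean $\theta\rho$ with $\theta=1/K_G$. This law is reproducible by Theorem~\ref{t:KG}.

Let $A_t$ be any function of $\xi$ and the past samples of $Y=(Y^1,Y^2)$. The pair $(V,Y)$ has the same law under $P^\gamma$ and $P^v$, and it is independent of $\xi$. So $\hat A_t=\E^\gamma[A_t\mid V,Y]$ is a function of the past samples. Put $q_t=\hat A_t-\theta\rho(V_t)$ and
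\[
\Psi=\int_0^Tq_t\big(d\tilde V_t-\theta\rho(V_t)dt\big)-\frac12\int_0^Tq_t^2dt .
\]
Since $\E^ve^\Psi=1$, the entropy inequality gives
\begin{equation}\label{e:DV}
D(P^\gamma_X\|P^v_X)\ge\E^\gamma\Psi=\frac12\int_0^T\E q_t^2\,dt .
\end{equation}

We bound $\E q_t^2$ by the van Trees argument. Fix $t\in[T/3,2T/3]$. Let $\psi$ be the tent function on $[t-\sqrt h,t+\sqrt h]$ with $\int(\psi')^2=1$, so that $\psi(t)^2=\sqrt h/2$. Write $V=V^\circ+\chi\psi$, where $\chi=\int\psi'dV$ is standard normal and independent of $V^\circ$.

Given $V$, the sampled increments of $Y$ are independent Gaussian pairs with correlations
\[
\rho_j=\frac1h\int_{jh}^{(j+1)h}\rho(V_s)ds\in[-\tfrac12,\tfrac12].
\]
At most $2h^{-1/2}+2$ of these depend on $\chi$, and $|\partial_\chi\rho_j|\le\psi(t)$. Let $\mathsf s$ be the derivative in $\chi$ of the log-likelihood of the samples. It is a sum of conditionally independent centered terms, so $\E\mathsf s^2\le C(2h^{-1/2}+2)\psi(t)^2\le C$. Integrating by parts in $\chi$, with $V^\circ$ and the samples fixed, gives
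\[
\E[q_t(\mathsf s-\chi)]=\theta\,\psi(t)\,\E\rho'(V_t)\ge c_0h^{1/4}.
\]
By Cauchy--Schwarz, $\E q_t^2\ge c_0\sqrt h$. Inserting this in \eqref{e:DV} completes the proof.
\end{proof}

\section{Conclusion}
Under (A1)--(A3), the feedback laws that a team can reproduce are described by a static Gaussian problem, which involves the noise correlation but not the drift. With independent noises, the hidden state is out of reach. With state-dependent correlation, a team can respond to a state about which no member has any observation. For two binary agents acting through their product, the largest gain proportional to the correlation is $1/K_G$. The results concern Markov feedback laws on a finite horizon and do not compute the team value in general. Controlled or degenerate noise, and noise intensities that violate (A3), are not covered.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{l:comp}]
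The argument is a version, for adapted covariances, of the Gaussian interpolation formula of Price \cite{Pri}.

\smallskip\noindent\textbf{Step 1.} By L\'evy's theorem, each $B^i$ and each $\tilde B^i$ is a standard Brownian motion independent of $\zeta$. So the left side of the inequality is continuous in each $F^i$, on $\{|F^i|\le1\}$, for the $L^2$ norm of $\mathrm{Law}(\zeta)\otimes$ Wiener measure. The right side is continuous too, because $F\mapsto H$ is linear and \eqref{e:mass} gives
\[
\|\sqrt{\iota_F}-\sqrt{\iota_{F'}}\|_{L^2[0,T]}\le\lambda^{-1/2}\|F-F'\|_{L^2}.
\]
Conditioning on finitely many values of the path and mollifying, we may assume that
\[
F^i(\zeta,w)=f^i(\zeta,w_{s_1},\dots,w_{s_m}),\qquad0<s_1<\dots<s_m=T,
\]
where $|f^i|\le1$ and each derivative in the path variables is bounded. Put $\cD_s=\sum_{l:\,s_l>s}\nabla_l$, where $\nabla_l$ is the gradient in $w_{s_l}$. Clark's formula identifies the integrand in the definition of $\iota_{F^i}$:
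\begin{equation}\label{e:clark}
H^i_s=\E\big[\cD_sF^i(\zeta,\sqrt{1-\lambda}\,B'+\sqrt\lambda\,B'')\mid\zeta,B',B''_{[0,s]}\big].
\end{equation}

\smallskip\noindent\textbf{Step 2.} Let $(\cF_s)$ now denote the filtration in the statement, and let $\beta$ be an independent Brownian motion with covariance $S$. Put
\[
B^{(s)}_t=B_{t\wedge s}+\beta_t-\beta_{t\wedge s},\qquad F=\prod_iF^i .
\]
Then $B^{(T)}=B$, and we may take $\tilde B=B^{(t_0)}$.

Between consecutive times $s_l$, the conditional expectation $\E[F(\zeta,B^{(s)})\mid\cF_s]$ has the form $u(s,B_s)$, with $\zeta$ and the earlier values $B_{s_l}$ as parameters. The function $u$ solves $\partial_su+\frac12\Tr(S\nabla^2u)=0$, and $\nabla^2u(s,B_s)=\E[\cD_s^2F(\zeta,B^{(s)})\mid\cF_s]$. By It\^o's formula,
\[
\E F(\zeta,B)-\E F(\zeta,\tilde B)=\frac12\int_{t_0}^T\E\Tr\big[(r_s-S)\,\cD_s^2F(\zeta,B^{(s)})\big]ds .
\]
The diagonal blocks of $r_s-S$ vanish, so the right side equals
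\begin{equation}\label{e:interp}
\sum_{i<j}\int_{t_0}^T\E\Big[\big\langle\cD_sF^i,(r_s-S)^{ij}\,\cD_sF^j\big\rangle\prod_{k\ne i,j}F^k\Big]ds,
\end{equation}
with all factors evaluated at $B^{(s)}$.

\smallskip\noindent\textbf{Step 3.} Write $\beta=\beta'+\sqrt\lambda\,\beta''$, where $\beta'$ has covariance $S-\lambda I$ and $\beta''$ is an independent standard Brownian motion. Condition on $\cF_s$ and $\beta'$. The factor of agent $i$ in \eqref{e:interp} then depends only on the $i$th block of $\beta''$, so the factors are independent. The $(i,j)$ integrand is therefore bounded in absolute value by
\[
\varepsilon(s)\,\E\big[|\hat H^i_s|\,|\hat H^j_s|\big],\qquad\hat H^i_s=\E[\cD_sF^i\mid\cF_s,\beta'].
\]
The part of the $i$th path fixed by this conditioning is $t\mapsto B^i_{t\wedge s}+(\beta'_t-\beta'_{t\wedge s})^i$. It is independent of $\zeta$ and has the law of $t\mapsto\sqrt{1-\lambda}\,B'_t+\sqrt\lambda\,B''_{t\wedge s}$. Comparing with \eqref{e:clark} gives $\E|\hat H^i_s|^2=\iota_{F^i}(s)$ for almost every $s$. The Cauchy--Schwarz inequality finishes the proof.
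\end{proof}

\end{document}
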